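\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathrm{i}}
\newcommand{\opt}{\eta^2_{\mathrm{opt}}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stealthy Range-Sensor Placement Between Two Targets:\\ Closed-Form Optima Beyond Two Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider placing $m\ge3$ range sensors in the planar region between two targets so as to localize both, while the targets' information about each sensor is at most $\gamma^2$. Sensors may approach the targets arbitrarily closely. The optimum was previously determined for two sensors. We find it in closed form for all $0<\gamma<1$ when $m$ is even or $m=3$, and for $\gamma^2\le\max\{3/4,m/(m+2)\}$ when $m\ge5$ is odd. In the remaining cases we determine it to within $1/(2m+4)$. We also decide, for every $m$ and $\gamma$, whether the lower bound of Yoosefian Nooshabadi, Sipahi, and Lessard is optimal.
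\end{abstract}

\section{INTRODUCTION}

This paper concerns a team of range-only sensors that must localize two stationary targets in the plane. The targets take range measurements too, so a placement that informs the sensors may also expose them. The task is to find the most informative placement that keeps this exposure below a prescribed level.

Localization by itself is well understood in terms of the Fisher Information Matrix (FIM). Optimal geometries for one target are described in \cite{martinez,bishop,zhao}, and constraints on the sensor locations are added in \cite{sadeghi}. Several targets are treated in \cite{moreno}, and a discretized min-max formulation appears in \cite{duggal}. The FIM also serves as a measure of secrecy, for instance for hiding a policy \cite{karabag} or the location of a moving agent \cite{khojasteh}.

The two objectives were combined by Yoosefian Nooshabadi, Sipahi, and Lessard \cite{source}. For two sensors confined between two targets, they showed that the optimal value is $\gamma^2$, where $\gamma$ is the information leakage level \cite[Thm.~2]{source}. For $m\ge3$ they gave upper and lower bounds whose gap, at fixed $0<\gamma<1$, grows like $m^2$. Their numerical experiments led them to suggest that the lower bound might be optimal. We know of no later work that narrows this gap.

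Here we extend their two-sensor theorem to every even $m$ and to $m=3$ at all leakage levels, and to odd $m\ge5$ under an explicit condition that holds whenever $\gamma^2\le\max\{3/4,m/(m+2)\}$. For each fixed $0<\gamma<1$, this solves the problem for all but finitely many $m$. The remaining odd cases are not solved exactly, but their gap is reduced to at most $1/(2m+4)$. The lower bound of \cite{source} turns out to be optimal for all $m$ if and only if $\gamma\le\sqrt3/2$. As in \cite{source}, sensors may approach the targets arbitrarily closely, and the idea of clustering them there comes from that paper. Our main tool is a matching converse, obtained by reducing any configuration to one with at most two sensors away from the targets.

Section~\ref{sec:setup} states the problem, and Section~\ref{sec:main} proves the two main theorems. Section~\ref{sec:compare} compares them with the earlier bounds and examines the limit $\gamma\to1$. Section~\ref{sec:end} lists open questions.

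\section{PROBLEM SETUP}\label{sec:setup}

We use the model of \cite{source}, with sensors $s_1,\dots,s_m$, targets $t_1,t_2$, and independent Gaussian range noise of unit variance. Let $\theta_{ij,k}$ be the angle that $s_i,s_j$ subtend at $t_k$, and let $\beta_i$ be the angle that $t_1,t_2$ subtend at $s_i$. The FIM determinants for localizing $t_k$ and $s_i$ are \cite{martinez}
\[
\mathcal I_k=\sum_{i<j}\sin^2\theta_{ij,k},\qquad \mathcal J_i=\sin^2\beta_i .
\]
Throughout, $m\ge3$, $0<\gamma<1$, and
\[
\psi=\arcsin\gamma,\qquad c=\cos\psi=\sqrt{1-\gamma^2},\qquad \ell=\sin2\psi=2c\gamma .
\]
The positions \emph{between} the targets with $\mathcal J_i\le\gamma^2$ are those with $\beta_i\ge\pi-\psi$. They form a lens bounded by a right and a left circular arc through $t_1$ and $t_2$.

\begin{problem}[stealthy placement between two targets]\label{prob}
Find the supremum $\opt$ of $\min(\mathcal I_1,\mathcal I_2)$ over all placements of $m$ sensors in the lens.
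\end{problem}

Let $x_i$ and $y_i$ be \emph{twice} the heading angles of $s_i$ from $t_1$ and $t_2$, measured from the segment $t_1t_2$ and positive on its right side. We call them headings for short. Put
\[
Z_1=\sum_{i=1}^m e^{\I x_i},\qquad Z_2=\sum_{i=1}^m e^{\I y_i}.
\]
Expanding $|Z_k|^2$ gives the well-known identity $4\mathcal I_k=m^2-|Z_k|^2$; see \cite{bishop}. Thus Problem~\ref{prob}, which is \cite[Eq.~(10)]{source}, becomes
\begin{equation}\label{eq:problem}
\opt=\frac{m^2-r^2}{4},\qquad
r=\min\bigl\{\max(|Z_1|,|Z_2|)\;:\;x_iy_i\ge0,\ |x_i+y_i|\le2\psi\text{ for all }i\bigr\}.
\end{equation}
A \emph{configuration} is a feasible point of \eqref{eq:problem}. The problem is unchanged by exchanging the targets or by reflecting right and left.

\begin{remark}
A pair $(x_i,y_i)$ with exactly one zero entry is a limit of positions approaching a target. In particular, the arcs end in the \emph{corners} $(\pm2\psi,0)$ at $t_1$ and $(0,\pm2\psi)$ at $t_2$. Including these limits makes the feasible set compact and does not change the supremum.
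\end{remark}

\section{MANY SENSORS AND TWO TARGETS}\label{sec:main}

Write $m=2h+\epsilon$ with $\epsilon\in\{0,1\}$, and let $J=\{-h,-h+2,\dots,h\}$. The answer depends on
\begin{equation}\label{eq:Smu}
S=2hc+\epsilon,\qquad \mu=\min\Bigl\{2c,\ \min_{j\in J}|2jc-\epsilon|\Bigr\}.
\end{equation}
Note that $S\ge mc$. Also, $\mu=0$ if $m\equiv0\pmod4$, $\mu=2c$ if $m\equiv2\pmod 4$, and $\mu\le1$ if $m$ is odd. We first construct candidate configurations, then reduce a general configuration to a simple form, and finally bound the reduced configurations.

\subsection{Candidate configurations}

A sensor on an arc has headings $(\pm\psi+u,\pm\psi-u)$ with $|u|\le\psi$, where the upper signs refer to the right arc. Suppose all sensors are on the arcs, and let $P$ and $Q$ be the sums of $e^{\I u}$ over the right and left arcs. Then
\begin{equation}\label{eq:PQ}
Z_1=e^{\I\psi}P+e^{-\I\psi}Q,\qquad Z_2=e^{\I\psi}\bar P+e^{-\I\psi}\bar Q .
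\end{equation}
When $P$ and $Q$ are real, this gives
\begin{equation}\label{eq:real}
|Z_1|^2=|Z_2|^2=\bigl(P-(1-2c^2)Q\bigr)^2+\ell^2Q^2=\bigl(Q-(1-2c^2)P\bigr)^2+\ell^2P^2 .
\end{equation}
Two sensors at $u$ and $-u$ on one arc can contribute any number in $[2c,2]$ to the sum for that arc.

Call a configuration \emph{standard} if it has $h$ corner sensors at each target and, for odd $m$, one more sensor at the midpoint $u=0$ of an arc. A standard configuration satisfies
\begin{equation}\label{eq:lattice}
Z_1-cS,\ Z_2-cS\in\I\Lambda,\qquad \Lambda=\{j\ell\pm\epsilon\gamma:j\in J\},
\end{equation}
and every $\lambda\in\Lambda$ has $|\lambda|\ge\gamma\mu$.

For $j\in J$, let $\C_j$ be the standard configuration with $(h+j)/2$ sensors at each right corner, $(h-j)/2$ at each left corner, and $\epsilon$ at the left midpoint. It has $P=(h+j)c$ and $Q=(h-j)c+\epsilon$, so
\begin{equation}\label{eq:Cj}
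|Z_1|^2=|Z_2|^2=c^2S^2+\gamma^2(2jc-\epsilon)^2 .
\end{equation}

\begin{lemma}\label{lem:construct}
If $m$ is odd and $2hc\le1-2c^2$, then $r\le\ell$. For every $m$, either $\mu=|2jc-\epsilon|$ for some $j\in J$, or $r\le\gamma\mu$. In particular, $r^2\le c^2S^2+\gamma^2\mu^2$.
\end{lemma}

\begin{proof}
For the first claim, start from $\C_h$, where $Q=1$, and move pairs of sensors along the right arc to raise $P$ from $2hc$ to $1-2c^2$. Then \eqref{eq:real} equals $\ell^2$.

Now suppose $|2jc-\epsilon|>2c$ for all $j\in J$. The numbers $2jc$ run from $-2hc$ to $2hc$ in steps of $4c$, so $m$ is odd and $2hc<1-2c<1-2c^2$. Hence $r\le\ell=\gamma\mu$. The last claim follows from this and \eqref{eq:Cj}.
\end{proof}

\subsection{Reduced configurations}

Let $\vartheta=\min(\psi/2,\pi/2-\psi)$. Then $\cot\vartheta=(1+c)/\gamma$ for $c\ge\frac12$ and $\cot\vartheta=\gamma/c$ for $c\le\frac12$. For complex numbers, define
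\[
z\succeq w\quad\Longleftrightarrow\quad \Re(z-w)\ge\tan\vartheta\,|\Im(z-w)| .
\]
This relation is transitive and is preserved under addition. If $z\succeq w$ and $z\ne w$, then $\Re z>\Re w$. We will repeatedly use
\begin{equation}\label{eq:push}
e^{\pm\I a}\succeq e^{\pm\I a'}\qquad\text{if }0\le a\le a'\le2\psi\text{ and }a+a'\ge\psi .
\end{equation}
Indeed, $e^{\I a}-e^{\I a'}=2\sin\frac{a'-a}{2}\,e^{\I(a+a'-\pi)/2}$, and $\frac{a+a'}2\in[\frac\psi2,2\psi]\subset[\vartheta,\pi-\vartheta]$. We refer to \eqref{eq:push} as \emph{pushing} $a$ to $a'$.

Call a configuration \emph{reduced} if all sensors lie on the arcs and each arc has at most one sensor that is not at a corner.

\begin{lemma}\label{lem:reduce}
For every configuration that is not reduced, there is a reduced configuration whose sums $Z_1',Z_2'$ satisfy $Z_k\succeq Z_k'$ for both $k$ and $Z_k\neq Z_k'$ for some $k$.
\end{lemma}

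\begin{proof}
First move each sensor onto an arc by increasing the larger of $|x_i|,|y_i|$ until their sum is $2\psi$. The old and new values of that heading add up to at least $2\psi$, so \eqref{eq:push} applies.

Next, suppose one arc has two sensors with $-\psi<u_1\le u_2<\psi$. Decrease $\sin u_1$ and increase $\sin u_2$ by equal amounts until one sensor reaches a corner. Since $\sqrt{1-t^2}$ is strictly concave, $\cos u_1+\cos u_2$ drops by some $\Delta>0$. By \eqref{eq:PQ}, both $Z_k$ drop by $\Delta e^{\pm\I\psi}$, and $e^{\pm\I\psi}\succeq0$ because $\psi\le\pi/2-\vartheta$. Each such move adds a corner sensor, so the process ends in a reduced configuration. Every nontrivial move of either kind strictly lowers $\Re(Z_1+Z_2)$.
\end{proof}

\subsection{A bound for all configurations}

Set $H=\gamma\mu$ and $A=H\cot\vartheta$, write $t_+=\max(t,0)$, and define
\[
\B=\{z:\Re z\ge0,\ |z|^2+2A\Re z\ge H^2\},\qquad \B_+=\{z\in\B:\Re z>0\}.
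\]
Geometrically, $\B$ is the right half-plane with a circular cap removed. The cap has chord $[-\I H,\I H]$ and meets this chord at angle $\vartheta$. In particular, $\I\Lambda\subset\B$.

\begin{lemma}\label{lem:cap}
(i) If $z\succeq w$ and $w\in\B$, then $z\in\B$. If also $z\ne w$ or $w\in\B_+$, then $z\in\B_+$.

(ii) Let $\rho\ge0$ and $\vartheta\le\phi<\pi/2$, and suppose both points $g+\rho e^{\pm\I\phi}$ lie in $\I\Lambda$. Then $g+\rho e^{\I\zeta}\in\B$ for $|\zeta|\le\phi$. This point lies in $\B_+$ if $\rho>0$ and $|\zeta|<\phi$.
\end{lemma}

\begin{proof}
(i) A point $\xi+\I Y$ lies in $\B$ exactly when $\xi\ge\sqrt{A^2+(H^2-Y^2)_+}-A$. The right side is Lipschitz in $Y$ with constant $\tan\vartheta$, which gives the claim.

(ii) Denote the endpoints by $\I\lambda_\pm$ and the point by $\xi+\I Y$. Then $\xi=\rho(\cos\zeta-\cos\phi)\ge0$, with strict inequality if $\rho>0$ and $|\zeta|<\phi$. If $|Y|\ge H$ we are done. Otherwise, $\lambda_-\le Y\le\lambda_+$ forces $\lambda_-\le-H$ and $\lambda_+\ge H$. Put $D=\lambda_+-\lambda_-=2\rho\sin\phi\ge2H$. The equation of the circle is $\xi^2+D\xi\cot\phi=(\lambda_+-Y)(Y-\lambda_-)$, so
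\[
\frac{\xi^2}{2H}+\xi\cot\vartheta\ \ge\ \frac{\xi^2}{D}+\xi\cot\phi
=\Bigl(\frac1{\lambda_+-Y}+\frac1{Y-\lambda_-}\Bigr)^{-1}\ge\frac{H^2-Y^2}{2H}.
\]
Multiplying by $2H$ completes the proof.
\end{proof}

\begin{proposition}\label{prop:key}
If a configuration is not standard, then $Z_k-cS\in\B_+$ for some $k$. Consequently, every configuration has $Z_k-cS\in\B$ for some $k$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reduce}, Lemma~\ref{lem:cap}(i), and \eqref{eq:lattice}, it suffices to treat a reduced configuration that is not standard. Write $z_k=Z_k-cS$.

\emph{Case 1: as seen from some target $t_k$, there are $h$ sensors with heading zero and, if $m$ is odd, a further sensor with heading in $[-\psi,\psi]$.} In the sum $Z_k$, push that further heading to $\pm\psi$ and the remaining $h$ headings to $\pm2\psi$. This gives $z_k\succeq\I\lambda$ with $\lambda\in\Lambda$. Some push is nontrivial, since otherwise the configuration would be standard. Hence $z_k\in\B_+$.

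Assume from now on that Case 1 does not apply. Recall that at least $m-2$ sensors are at corners. For even $m$, each target has at most $h-1$ corner sensors, hence exactly $h-1$. For odd $m$, each target has at most $h$. They cannot both have $h$, because the last sensor would satisfy $\min(|x_i|,|y_i|)\le\psi$. The counts are therefore $h$ and $h-1$.

For either parity, exactly two sensors are not at corners. They have headings $(a,2\psi-a)$ and $(-b,b-2\psi)$ with $0<a,b<2\psi$. Holding the corner sensors fixed, we can write
\begin{equation}\label{eq:ab}
z_1(a,b)=g_1+2\cos\tfrac{a+b}2\,e^{\I(a-b)/2},\qquad
z_2(a,b)=g_2+2\cos\bigl(2\psi-\tfrac{a+b}2\bigr)e^{\I(b-a)/2},
\end{equation}
with constants $g_1,g_2$.

\emph{Case 2: $m$ is even.} By symmetry, assume $a+b\le2\psi$ and $a\le b$. Pushing $b$ to $2\psi-a$ gives
\begin{equation}\label{eq:even}
z_1\succeq g_1+2c\,e^{\I(a-\psi)},\qquad 0<a\le\psi .
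\end{equation}
The choices $(a,b)=(0,2\psi)$ and $(2\psi,0)$ are standard, so $g_1+2ce^{\pm\I\psi}\in\I\Lambda$. Lemma~\ref{lem:cap} with $\phi=\psi$ gives $z_1\in\B_+$.

In the remaining cases $m$ is odd, and we may assume that $t_1$ has $h$ corner sensors. These have $y_i=0$, so the failure of Case 1 gives $a,b<\psi$. After a reflection, $0<a\le b<\psi$. The choices $(a,b)=(0,\psi)$ and $(\psi,0)$ are standard, so both $z_k$ lie in $\I\Lambda$ at these two points.

\emph{Case 3: $a+b\le\psi$.} Pushing $b$ to $\psi-a$ gives $z_1\succeq g_1+2\cos\frac\psi2\,e^{\I(a-\psi/2)}$. Lemma~\ref{lem:cap} with $\phi=\psi/2$ gives $z_1\in\B_+$.

\emph{Case 4: $a+b>\psi$ and $c\ge\frac12$.} The nontrivial push of $2\psi-a$ to $\psi+b$ gives $z_2\succeq g_2+2\cos\frac{3\psi}2\,e^{\I(b-\psi/2)}$. Since $\cos\frac{3\psi}2\ge0$, Lemma~\ref{lem:cap} with $\phi=\psi/2$ gives $z_2\in\B_+$.

\emph{Case 5: $a+b>\psi$ and $c<\frac12$.} Here we use both targets together. Let $v=\psi-b\in(0,a)$ and
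\[
p=e^{-\I\psi}(e^{\I a}-1),\qquad q=e^{\I v}-1,\qquad w_k=z_k(a,b)-z_k(0,\psi)=\xi_k+\I\tau_k .
\]
Then $\xi_k=\Re z_k$. By \eqref{eq:PQ}, $w_1=e^{\I\psi}p+e^{-\I\psi}q$ and $w_2=e^{\I\psi}\bar p+e^{-\I\psi}\bar q$, so
\begin{equation}\label{eq:sums}
\xi_1+\xi_2=2c\Re(p+q),\qquad \tau_1+\tau_2=2\gamma\Re(p-q),\qquad \tau_1-\tau_2=2c\Im(p+q).
\end{equation}
We need three estimates.

(a) $\xi_1+\xi_2>0$. Indeed, $\Re(p+q)>\cos(\psi-v)+\cos v-1-c\ge0$, by $v<a<\psi$ and concavity of the cosine on $[0,\psi]$.

(b) $0\le\tau_2\le\tau_1\le\gamma$. We have $\tau_1=\gamma+\sin a-\sin b\le\gamma$ and $\Im(p+q)=\gamma-\sin(\psi-a)+\sin v\ge0$. Moreover,
\[
\tau_2=\sin(2\psi-a)-\sin(2\psi-b)+\gamma-\ell
\]
is concave in $a\in[v,b]$. At $a=b$ it equals $\gamma(1-2c)>0$. At $a=v$ it equals $2\cos\frac{3\psi}2\,\bigl(\sin(b-\frac\psi2)-\sin\frac\psi2\bigr)$, a product of two negative factors. Hence $\tau_2\ge0$.

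(c) $|w_1|^2\ge2(1+c)|q|^2$. Equality holds at $a=v$, where $w_1=(1+e^{-\I\psi})q$. For $v\le a\le\psi$ we have $0\le a+\psi-\frac v2\le\pi-\frac v2$, so
\[
\partial_a|w_1|^2=2\sin a+2|q|\cos\bigl(a+\psi-\tfrac v2\bigr)\ge2\sin v-2|q|\cos\tfrac v2=0 .
\]

Suppose neither $z_k$ lies in $\B_+$. We claim that
\begin{equation}\label{eq:contra}
\xi_k^2+2A\xi_k\le\bigl(H^2-(\Im z_k)^2\bigr)_+\qquad(k=1,2),
\end{equation}
with at least one strict inequality. If $\xi_k>0$, then $z_k\notin\B$, so \eqref{eq:contra} is strict and $\xi_k<H\le A$. By (a), such an index exists; in particular $\mu>0$. If the other index has $\xi_k\le0$, then (a) gives $\xi_k>-A$, and the left side of \eqref{eq:contra} is nonpositive. This proves the claim.

Since $z_k(0,\psi)\in\I\Lambda$ and $\tau_k\ge0$, we have $|\Im z_k|\ge(H-\tau_k)_+$. Also, $\mu\le1$ and $H\ge\mu\tau_k$ by (b). The right side of \eqref{eq:contra} is therefore at most
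\[
H^2-(H-\tau_k)_+^2=2H\tau_k-\tau_k^2+(\tau_k-H)_+^2\le2H\tau_k-\mu(2-\mu)\tau_k^2 .
\]
Sum over $k$, and use $0<\mu(2-\mu)\le1$, $Ac=H\gamma$, and \eqref{eq:sums}:
\[
\mu(2-\mu)|w_1|^2<2H(\tau_1+\tau_2)-2A(\xi_1+\xi_2)=-8H\gamma\Re q=4\mu\gamma^2|q|^2 .
\]
But $2-\mu\ge2(1-c)$, so by (c) the left side is at least $4\mu\gamma^2|q|^2$. This is a contradiction.
\end{proof}

\subsection{Optimal values}

The solution splits into two theorems, according to whether
\begin{equation}\label{eq:cond}
\gamma^2\mu\le c^2S .
\end{equation}

\begin{theorem}\label{thm:main}
Let $m\ge3$ and $0<\gamma<1$, with $S,\mu$ as in \eqref{eq:Smu}. If \eqref{eq:cond} holds, then
\begin{equation}\label{eq:value}
\opt=\tfrac14\bigl(m^2-c^2S^2-\gamma^2\mu^2\bigr),
\end{equation}
and $\C_j$ is optimal for each $j\in J$ that minimizes $|2jc-\epsilon|$. If \eqref{eq:cond} is strict, then a configuration is optimal if and only if it is standard and $|\Im Z_1|=|\Im Z_2|=\gamma\mu$. Condition \eqref{eq:cond} holds whenever $4\mid m$ or $\gamma^2\le\max\{3/4,m/(m+2)\}$.
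\end{theorem}

\begin{proof}
For $c>\frac12$ we have $A=(1+c)\mu$, and $A<cS$ in every case:
\[
\begin{array}{ll}
4\mid m: & A=0<cS,\\
m=3: & A=2c^2+c-1<2c^2+c=cS,\\
m\ge5\text{ odd}: & A\le1+c<4c^2+c\le cS,\\
m\equiv2\ (\mathrm{mod}\ 4):\quad & A=2c+2c^2<6c^2\le cS .
\end{array}
\]
Since $\gamma^2\mu/c\le A$, condition \eqref{eq:cond} holds for $c>\frac12$, and by continuity for $c=\frac12$. It also holds if $\mu=0$. Finally, it holds if $2\gamma^2\le mc^2$, because $\mu\le2c$ and $S\ge mc$. This proves the last assertion.

For $c\le\frac12$ we have $A=\gamma^2\mu/c$. So for all $c$, \eqref{eq:cond} implies $A\le cS$, and strict inequality in \eqref{eq:cond} implies $A<cS$. For $z\in\B$,
\[
|cS+z|^2\ge c^2S^2+H^2+2(cS-A)\Re z .
\]
Proposition~\ref{prop:key} now gives $r^2\ge c^2S^2+\gamma^2\mu^2$. This excludes the alternative $r\le\gamma\mu$ in Lemma~\ref{lem:construct}, so the stated configurations $\C_j$ attain the bound.

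If $A<cS$, the same display and Proposition~\ref{prop:key} show that every nonstandard configuration is strictly worse. By \eqref{eq:lattice}, a standard configuration is optimal exactly when $|\Im Z_1|=|\Im Z_2|=\gamma\mu$.
\end{proof}

Substituting $m=2$ into \eqref{eq:value} returns the value $\gamma^2$ of \cite[Thm.~2]{source}. The next proof uses a classical fact (Problem 1 of the 1973 International Mathematical Olympiad):
\begin{equation}\label{eq:odd}
\text{an odd number of unit vectors in a closed half-plane have a sum of length at least }1 .
\end{equation}
To see this, project onto the middle vector and pair the vectors on its two sides. Each pair contributes $\cos\alpha+\cos\alpha'\ge0$, since $\alpha+\alpha'\le\pi$.

\begin{theorem}\label{thm:high}
Let $m\ge3$ and $0<\gamma<1$, and suppose \eqref{eq:cond} fails.
\begin{enumerate}
\item[(i)] If $m$ is even, then $\opt=\frac14\bigl(m^2-(m+2)^2c^4\gamma^2\bigr)$.
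\item[(ii)] If $m=3$, then $\opt=\frac94-c^2\gamma^2$.
\item[(iii)] If $m\ge5$ is odd, then
\[
\tfrac14\bigl(m^2-c^2S^2-\gamma^2\mu^2\bigr)\le\opt\le\tfrac14\bigl(m^2-c^2S^2-c^2S\mu\bigr),
\]
and these bounds differ by at most $1/(2m+4)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, we have $4\nmid m$, $c<\frac12$, and $(m+2)c^2<2$. In particular, $\tan\vartheta=c/\gamma$.

(i) Here $h\ge3$ is odd, and $|\lambda|\ge\ell$ for all $\lambda\in\Lambda$. Every configuration satisfies $Z_k\succeq cS+\I\lambda$ for some $k$ and some $\lambda\in\Lambda$. By Lemma~\ref{lem:reduce}, it is enough to check this for reduced configurations. It holds for standard ones and in Case 1 of Proposition~\ref{prop:key}. In Case 2 it follows from \eqref{eq:even}, because $e^{-\I(\psi-a)}\succeq e^{-\I\psi}$ by \eqref{eq:push}. The function $\gamma\Re Z+c|\Im Z|$ is nondecreasing with respect to $\succeq$ and is at most $|Z|$. Hence
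\[
r\ge\gamma cS+c\ell=(m+2)c^2\gamma .
\]

To attain this value, start from $\C_1$, where $P=(h+1)c$. Moving pairs along the left arc gives any $Q\in[(h-1)c,\,h-1]$. The choice $Q=(1-2c^2)P$ exceeds $(h-1)c$ because $(h+1)c^2<1$, and it is at most $(h+1)/2\le h-1$. By \eqref{eq:real}, it gives $|Z_k|=\ell P=(m+2)c^2\gamma$.

(ii) For $\frac14\le c<\frac12$ we have $\mu=1-2c$, and the failure of \eqref{eq:cond} reads $2c<1-2c^2$. This inequality also holds for $c<\frac14$. Lemma~\ref{lem:construct} therefore gives $r\le\ell$.

Conversely, if all three sensors are on one side, then $|Z_1|\ge1\ge\ell$ by \eqref{eq:odd}. Otherwise, assume two are on the right, with mean headings $(x^*,y^*)$, and the third has headings $(-a,-b)$. Then $Z_1=\rho_1e^{\I x^*}+e^{-\I a}$ and $Z_2=\rho_2e^{\I y^*}+e^{-\I b}$ with $\rho_k\ge0$. The nonnegative angles $x^*+a$ and $y^*+b$ add up to at most $4\psi$, so one of them is at most $2\psi$. For the corresponding $k$,
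\[
|Z_k|^2\ge\rho_k^2+2\rho_k\cos2\psi+1\ge\ell^2 .
\]

(iii) The lower bound on $\opt$ is Lemma~\ref{lem:construct}. Since $cS<A$, every $z\in\B$ satisfies
\[
|cS+z|^2\ge c^2S^2+\frac{cS}{A}\bigl(|z|^2+2A\Re z\bigr)\ge c^2S^2+c^2S\mu .
\]
Proposition~\ref{prop:key} then gives the upper bound. Using $\mu\le2c$ and $S\ge mc$, the gap is
\[
\tfrac14\mu(\gamma^2\mu-c^2S)\le\tfrac12c^2\bigl(2-(m+2)c^2\bigr)\le\frac1{2m+4}.\qedhere
\]
\end{proof}

\section{COMPARING THE BOUNDS}\label{sec:compare}

\subsection{The earlier lower bounds}

Two lower bounds on $\opt$ are given in \cite[Eqs.~(12), (13)]{source}. The \emph{degenerate} bound is the value of $\C_0$ for even $h$ and of $\C_1$ for odd $h$. The \emph{uniform} bound is $(m^2-r_u^2)/4$, where $r_u=\ell/\sin(2\psi/m)$. The following classification covers all parameters, including those of Theorem~\ref{thm:high}(iii).

\begin{corollary}
Let $m\ge3$ and $0<\gamma<1$. The larger of these two bounds equals $\opt$ if and only if one of the following holds:
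\begin{enumerate}
\item[(i)] $m\equiv0\pmod4$;
\item[(ii)] $m\equiv1\pmod4$ and $c\ge\frac12$;
\item[(iii)] $m\equiv2\pmod4$ and $(m+2)c^2\ge2$;
\item[(iv)] $m\equiv3\pmod4$, $c\ge\frac14$, and $(m-3)c^3+2c^2+2c\ge1$.
\end{enumerate}
In particular, it equals $\opt$ for all $m\ge3$ if and only if $\gamma\le\sqrt3/2$.
\end{corollary}

\begin{proof}
In the four listed cases, $\mu$ equals $0$, $1$, $2c$, and $|2c-1|$, respectively, and is attained at $j\in\{0,1\}$. Condition \eqref{eq:cond} holds in each case; in (iv) with $c\le\frac12$, it is exactly the cubic inequality. Theorem~\ref{thm:main} shows that the degenerate bound is optimal.

Outside these cases, that bound can be improved. If $m\equiv1$ and $c<\frac12$, then $|4c-1|<1$, so $\C_2$ is better than $\C_0$. If $m\equiv2$ and $(m+2)c^2<2$, then $\C_1$ has $Q<(1-2c^2)P$, and raising $Q$ lowers \eqref{eq:real}. If $m\equiv3$, then $\C_1$ has
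\[
P-(1-2c^2)Q=(m-3)c^3+2c^2+2c-1 .
\]
When this is negative, raising $P$ lowers \eqref{eq:real}. When it is nonnegative and $c<\frac14$, we have $m\ge7$ and $|6c-1|<1-2c$, so $\C_3$ is better than $\C_1$.

It remains to exclude the uniform bound outside (i)--(iv). For $m=3$, Lemma~\ref{lem:construct} gives $r\le\ell<r_u$. For $m\ge5$, the inequality $\gamma/(1+c)=\tan\frac\psi2\ge\frac\psi2$ gives $r_u>m\ell/(2\psi)\ge mc(1+c)/2$. Put $S'=(m-1)c+1\ge\max(S,1+c)$. Then
\[
\frac{m^2(1+c)^2}4-S'^2=\frac{(m-2)(1-c)}2\Bigl(\frac{m(1+c)}2+S'\Bigr)\ge\frac{m^2-4}4\gamma^2>4\gamma^2 .
\]
Thus $r_u^2>c^2S^2+4c^2\gamma^2\ge r^2$, by Lemma~\ref{lem:construct}.
\end{proof}

For example, let $m=5$ and $\gamma^2=15/16$. The optimum is $99/16=6.1875$, attained with four sensors on one arc and one on the other. The degenerate and uniform bounds are approximately $5.95$ and $6.02$.

\subsection{The limit of weak stealth}

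All configurations constructed so far lie on the arcs, where every stealthiness constraint is active. Our last result shows that such configurations cannot settle the remaining odd cases.

\begin{proposition}\label{prop:limit}
Fix an odd $m\ge5$. As $\gamma\to1$, we have $\opt=\frac14m^2-\frac34c^2+o(c^2)$. In contrast, a configuration with all sensors on the arcs has value at most $\frac14m^2-c^2\gamma^2$.
\end{proposition}

\begin{proof}
For a configuration on the arcs, assume the right arc holds an odd number of sensors. By \eqref{eq:PQ}, $e^{\I\psi}Z_1-e^{-\I\psi}\bar Z_2=2\I\ell P$. Since $|P|\ge1$ by \eqref{eq:odd}, we get $\max_k|Z_k|\ge\ell$. This proves the second claim.

For the first claim we must show $r/c\to\sqrt3$. Let $\delta=\pi-2\psi=2c+O(c^3)$. Place $h$ sensors at $(2\psi,0)$, $h-2$ at $(0,2\psi)$, and one at $(0,2\psi-\delta)$. Place the last two at $(a,2\psi-a)$ and $(-b,b-2\psi)$, where
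\[
a=\tfrac\pi3-(h+\tfrac12)\delta,\qquad b=\tfrac\pi3+(h-\tfrac12)\delta .
\]
This is feasible for small $\delta$, and
\begin{align*}
Z_1&=-1+\I h\delta+2\cos(\tfrac\pi3-\tfrac\delta2)e^{-\I h\delta}+O(\delta^2),\\
Z_2&=1+\I h\delta+2\cos(\tfrac{2\pi}3-\tfrac\delta2)e^{\I h\delta}+O(\delta^2).
\end{align*}
Both equal $\frac{\sqrt3}2\delta+O(\delta^2)$, so $\limsup r/c\le\sqrt3$.

Conversely, for an optimal configuration put $\sigma_i=(x_i+y_i)/2$ and $u_i=(x_i-y_i)/2$. Then $|u_i|\le|\sigma_i|\le\psi$ and
\[
r\ge\tfrac12\Re(Z_1+Z_2)=\sum_i\cos\sigma_i\cos u_i\ge c\sum_i\cos u_i .
\]
Take a sequence $c\to0$ along which $r/c$ tends to its lower limit and the optimal configurations converge. The limit has $Z_1=Z_2=0$. Hence $\sum_i\cos\sigma_i\cos u_i=0$, which forces $|\sigma_i|=\pi/2$ for all $i$. Applying \eqref{eq:PQ} with $\psi=\pi/2$ gives $P=Q$, so $\liminf r/c\ge2\Re P$. Both arcs are occupied, by \eqref{eq:odd}.

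Suppose an arc of this limit holds $N$ sensors. The second move in Lemma~\ref{lem:reduce} makes $N-1$ of their sines equal to $\pm1$, while preserving the sum of the sines and not increasing the sum of the cosines. Therefore $\Re P\ge\sqrt{1-t^2}$, where $t$ is the distance from $\Im P$ to the integers with the parity of $N-1$. The two arcs have counts of opposite parity, so one of them gives $t\le\frac12$. Thus $2\Re P\ge\sqrt3$.
\end{proof}

\section{CONCLUSION AND FUTURE RESEARCH}\label{sec:end}

For sensors confined between two targets, we obtained the optimal stealthy localization performance in closed form when $m$ is even, when $m=3$, and when $m\ge5$ is odd and \eqref{eq:cond} holds. We also determined exactly when the lower bound of \cite{source} is optimal.

The exact value remains open for odd $m\ge5$ when \eqref{eq:cond} fails, which requires $1-\gamma^2<\min\{1/4,2/(m+2)\}$. There it is known to within $1/(2m+4)$, and Proposition~\ref{prop:limit} shows that a full solution must allow sensors that leak less than they are permitted to. It would also be useful to impose a minimum distance between sensors and targets, and to find an analogue of Lemma~\ref{lem:reduce} for three or more targets.

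\end{document}
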